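# When do bounded-pitch inequalities have bounded rank?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Ax\ge b$ be a nonnegative system in $n$ binary variables. Bienstock and Zuckerberg asked whether its valid inequalities of pitch at most $k$ have Chvátal-Gomory rank bounded in terms of $k$. We study this question for the operator that combines $t$-dimensional lattice cuts with the Lovász-Schrijver operator $N$, and we find a threshold. If $t\ge k$, the rank is $O(k^2\log k)$, independently of $n$, $A$ and $b$. If $t$ is fixed and $k\ge 2t+4$, it is $\Omega(n/\log n)$ for explicit set-covering problems of polynomial size, even when $N$ is replaced by any fixed level of the Lasserre hierarchy. Without $N$, lattice cuts of any fixed dimension leave the rank unbounded already for $k=4$.

## 1 Introduction

We study integer programs

$$\min\{c^Tx : Ax\ge b,\ x\in\{0,1\}^n\} \tag{1}$$

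in which $A$ and $b$ are nonnegative. Write $\mathcal R_{A,b}=\{x\in[0,1]^n: Ax\ge b\}$, and call an inequality *valid* if all feasible points of (1) satisfy it. For $\alpha\ge0$ and $\beta>0$, the *pitch* of $\alpha^Tx\ge\beta$ is the least $k$ for which the $k$ smallest positive entries of $\alpha$ add up to $\beta$ or more.

For set covering, one linear program of polynomial size implies all valid inequalities of bounded pitch [BZ04]. Bienstock and Zuckerberg [BZ06] showed that these inequalities approximate every fixed-rank Chvátal-Gomory closure. They asked whether, conversely, bounded pitch implies bounded rank. Behind this is a broader question: can general-purpose convexification methods, which see only the polytope $\mathcal R_{A,b}$, reach the pitch-$k$ inequalities in a number of rounds that depends on $k$ alone?

We show that they can, provided that disjunctions and lifting are used together. For a compact convex set $P\subseteq[0,1]^n$, let

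$$L_t(P)=\bigcap_{\Pi\in\mathbb Z^{t\times n}}\operatorname{conv}\{x\in P:\Pi x\in\mathbb Z^t\}$$

be the $t$-dimensional lattice closure [DGM20]. Thus $L_1$ is the split closure. Let $N$ be the linear Lovász-Schrijver operator, and let $\Lambda_\ell$ be the strengthened level-$\ell$ Lasserre operator defined in Section 1.2. Put

$$\Gamma_t(P)=L_t(P)\cap N(P),\qquad \Gamma_{t,\ell}(P)=L_t(P)\cap\Lambda_\ell(P)\subseteq\Gamma_t(P).$$

For an operator $\Gamma$, the *$\Gamma$-rank* of an inequality is the least $r$ such that it holds on $\Gamma^r(\mathcal R_{A,b})$.

**Theorem 1.1** *Let $t$ and $k$ be positive integers.*

(i) *If $t\ge k$, then in every problem (1), every valid inequality of pitch $\le k$ has $\Gamma_t$-rank at most $8k^2\log_2(4k)$.*

(ii) *If $k\ge 2t+4$, then for each $\ell\ge1$ there is $c=c(t,\ell)>0$ such that the following holds. For arbitrarily large $n$, some set-covering problem with $n$ columns and $O(n^{2t+3})$ rows has a valid inequality of pitch $\le k$ whose $\Gamma_{t,\ell}$-rank is at least $cn/\log n$.*

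Since $n$ rounds of $N$ always give the integer hull, the bound in (ii) is within a logarithmic factor of the largest possible. The theorem determines, up to a factor of about two, the dimension of the disjunctions needed for bounded rank. The range $k/2-2<t<k$ is left open.

Both ingredients of $\Gamma_t$ are needed. The operator $N$ alone can require $n-2$ rounds at pitch 2 [BZ06, Theorem 5.7]. For lattice cuts alone we prove the following.

**Theorem 1.2** *For all $t$ and $r$, some set-covering problem has a valid inequality of pitch $\le4$ whose $L_t$-rank exceeds $r$. If $t\ge k$, every valid inequality of pitch $\le k$ for (1) has $L_t$-rank at most $2k\ln n+3$.*

The positive result extends beyond covering problems. A subset of $\{0,1\}^n$ has *notch* at most $k$ if it meets every $k$-dimensional face of the cube [BFHW18].

**Corollary 1.3** *Let $P\subseteq[0,1]^n$ be a polytope whose set of 0/1 points has notch at most $k$, where $1\le k\le n$. Then at most $8k^2\log_2(4k)$ rounds of $\Gamma_k$ turn $P$ into its integer hull.*

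The closest earlier work is that of Benchetrit, Fiorini, Huynh and Weltge [BFHW18]. They bound the Chvátal-Gomory rank in terms of the notch and the size of the facet coefficients, and they show that notch 3 forces small coefficients. They also construct a knapsack set of notch at most 7 that has a relaxation of rank $\Omega(n/\log n)$. Applied to covering formulations, their arguments answer the question of [BZ06] positively for $k\le3$ and negatively for $k\ge7$. Theorem 1.2 settles the remaining values of $k$, and Corollary 1.3 shows that for $\Gamma_k$ the size of the coefficients is irrelevant. Their lower bound uses the slow growth of coefficients under Chvátal-Gomory rounding, and a different argument is needed for the operators considered here.

Cook and Dash [CD01] studied the combination of Chvátal-Gomory cuts with semidefinite lifting. Dash and Dubey [DD21] proved linear lower bounds on the $L_t$-rank of general polytopes. Simpler formulations for bounded pitch appear in [Ma20] and [FHW21]; like that of [BZ04], they are built from the rows of $A$ or from a formula for the feasible set.

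Our results concern rank rather than running time. The lower bounds concern exact validity, as they must, because a bounded number of Chvátal-Gomory rounds gives any fixed relative accuracy (see [BFHW18, Corollary 11]).

### 1.1 Outline

For Theorem 1.1(i), we group the variables into boundedly many classes with nearly equal coefficients. Lattice cuts reduce the problem to points that have an integer sum on every class. If such a point violates the inequality, it uses fewer than $k$ classes. Diophantine rounding, as in [FT87], then places it on a face defined by a valid inequality with bounded coefficients. That inequality has small Chvátal-Gomory rank, and on its face the operator $N$ converges quickly.

For Theorem 1.1(ii), we use a knapsack inequality whose coefficients have many different prime denominators. We follow a point obtained by shrinking a point of its facet towards the origin. A round can dispose of only boundedly many primes, and it reduces the violation by only a polynomial factor. Measuring progress by the distance to a facet with large denominators is an idea from [RS17]. Placing probability mass at the origin to survive a lifting operator comes from the appendix of [BZ06].

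### 1.2 Cutting and lifting operators

Let $P\subseteq[0,1]^n$ be compact and convex. Its Chvátal-Gomory closure $P^{(1)}$ is obtained by imposing $a^Tx\ge\lceil\min_{y\in P}a^Ty\rceil$ for all integral $a$. The iterates are written $P^{(q)}$. We have $L_{t+1}(P)\subseteq L_t(P)\subseteq P^{(1)}$.

A point $x\in P$ lies in $N(P)$ if some symmetric matrix $Y$ with diagonal $x$ has columns satisfying $Y_j\in x_jP$ and $x-Y_j\in(1-x_j)P$ for all $j$ [LS91].

**Definition 1.4** *$\Lambda_\ell(P)$ is the set of means of probability distributions $\mu$ on $\{0,1\}^n$ such that*

$$\mathbb E_\mu[g\,f^2]\ge0 \tag{2}$$

*for every affine function $g$ that is nonnegative on $P$ and every polynomial $f$ of degree at most $\ell$.*

Condition (2) says that the mean stays in $P$ when $\mu$ is reweighted by $f^2$. It is therefore enough to check it on any system of inequalities that describes $P$.

The level-$\ell$ Lasserre relaxation [Las01] imposes the same conditions but also admits pseudo-distributions, so it contains $\Lambda_\ell(P)$. Taking for $f$ products of factors $x_j$ and $1-x_j$ shows that $N(P)$, its semidefinite version $N_+(P)$, and the level-$\ell$ Sherali-Adams relaxation [SA90] contain $\Lambda_\ell(P)$ as well.

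All these operators preserve inclusions. Each maps $P$ to a compact convex subset of $P$ with the same 0/1 points.

### 1.3 Terminology and simple facts

We identify sets with their incidence vectors and write $x(C)=\sum_{j\in C}x_j$. A subset $C$ of the support of $\alpha$ is a *cover* of $\alpha^Tx\ge\beta$ if $\sum_{j\notin C}\alpha_j<\beta$. A 0/1 point satisfies $\alpha^Tx\ge\beta$ exactly when it satisfies $x(C)\ge1$ for every cover $C$.

**Remark 1.5** *The cover inequalities of a valid inequality hold on $\mathcal R_{A,b}^{(1)}$.*

Indeed, the complement of a cover $C$ is infeasible. Since $A\ge0$, it follows that $x(C)>0$ on $\mathcal R_{A,b}$.

Call $P$ *monotone* if $x\in P$ and $x\le y\le\mathbf 1$ imply $y\in P$. A nonempty monotone $P$ is described by $0\le x\le\mathbf 1$ and inequalities $a^Tx\ge1$ with $a\ge0$.

**Remark 1.6** *If $P$ is monotone, so are $L_t(P)$ and $\Lambda_\ell(P)$.*

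By convexity it suffices to check invariance under the map that sets $x_j$ to 1. For $L_t$, decompose $x$ using $\Pi$ with its $j$th column replaced by zero, and apply the map to each term. For $\Lambda_\ell$, take the image of $\mu$ under the map.

We use three known theorems.

- **Dirichlet.** Given $d$ real numbers and a positive integer $H$, there is an integer $1\le Q\le H^d$ whose product with each of them is within $1/H$ of an integer.
- **Gallai** (see [GRS90]). Given $M$ and a number of colors, there is $M'$ such that every coloring of $\{0,\dots,M'\}^2$ has a monochromatic grid $(i_0,j_0)+d\,\{0,\dots,M\}^2$ with $d\ge1$.
- **Pikhurko** [Pi01]. For each $d$ there is $\sigma(d)$ with the following property. If a lattice polytope $B\subset\mathbb R^d$ has an interior lattice point, then it has one, $u$, with $-(B-u)\subseteq\sigma(d)(B-u)$.

Applying the last theorem inside the affine hull of $B$ gives the form that we need.

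**Remark 1.7** *There is $\delta=\delta(t)\in(0,1]$ such that every lattice polytope $B\subset\mathbb R^t$ with an integer point in its relative interior contains an integer point $u$ with $u+\delta(B-B)\subseteq B$.*

## 2 Main result

Here we derive Theorem 1.1 from Lemmas 2.1 and 2.4, which are proved in Sections 3 and 4.

We begin with part (i). Fix an inequality of pitch $\le k$ and scale it to read

$$\alpha^Tx\ge1. \tag{3}$$

We may assume $\alpha\le\mathbf 1$, because truncating coefficients at 1 strengthens (3) without changing its pitch or its 0/1 solutions. Let $S$ be the support of $\alpha$. By the definition of pitch,

$$x\in[0,1]^n\ \text{ and }\ x(S)\ge k\quad\text{imply}\quad\alpha^Tx\ge1. \tag{4}$$

Put

$$E=(4k)^k,\qquad L=\lceil\log_2E\rceil,\qquad q=2k(L+k).$$

Partition $S$ into at most $E$ *classes* according to the value of $\lceil E\alpha_j\rceil$.

**Lemma 2.1** *Suppose that $P$ satisfies the cover inequalities of (3). If $x\in N^{2k}(P^{(q)})$ has an integer sum on every class, then $x$ satisfies (3).*

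Lattice cuts produce such points.

**Lemma 2.2** *Let $S$ be partitioned into at most $E'$ classes, and let $r=\lceil2k\ln E'\rceil+1$. Let $K\subseteq[0,1]^n$ be compact and convex. If some point of $L_k^r(K)$ violates (3), then so does some point of $K$ that has an integer sum on every class.*

*Proof.* Let $x\in L_k^i(K)$ violate (3), where $i\ge1$, and let $d$ be the number of classes on which $x$ is not zero. Distribute these classes as evenly as possible among $k$ groups, and let $\Pi$ compute the group sums.

Then $x$ is a convex combination, with positive weights, of points of $L_k^{i-1}(K)$ that have integer group sums. One of them, $y$, violates (3), and $y$ vanishes wherever $x$ does.

If $d\le k$, then $y$ is the required point. Otherwise (4) gives $y(S)<k$, so $y$ vanishes on a whole group. Hence $y$ is nonzero on at most $d-\lfloor d/k\rfloor\le(1-\frac1{2k})d$ classes. Repeating the argument, we reach the first case within $r$ steps. ∎

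*Proof of Theorem 1.1(i).* Let $P$ satisfy the cover inequalities of (3), and let $r=\lceil2k\ln E\rceil+1$. By Lemmas 2.1 and 2.2, inequality (3) holds on

$$L_k^r\big(N^{2k}(P^{(q)})\big)\ \supseteq\ \Gamma_t^{\,q+2k+r}(P).$$

With $\lambda=\log_2(4k)\ge2$ we have

$$k+(q+2k+r)\le(2+2\ln2)k^2\lambda+9k^2\le8k^2\lambda. \tag{5}$$

By Remark 1.5, one initial round provides a suitable $P$. ∎

We turn to part (ii). Fix $t$ and $\ell$; all constants may depend on them. Put $T=t+1$. It suffices to treat $k=2T+2$.

Let $m$ be large, and let $p$ range over the first $m$ primes. Define

$$J_p=\{\lfloor p/2^i\rfloor,\ 2\lfloor p/2^{i+1}\rfloor: i\ge0\}.$$

This set lies in $[0,p]$, contains $0$, $1$ and $p$, and has $\Theta(\log p)$ elements. Each element greater than 1 is a sum of two smaller elements, possibly equal.

The *block* of $p$ contains two *pairs* of columns for each $j\in J_p$. In each pair, one column $v$ has *label* $\xi_v=j/p$ and the other has label $-j/p$. The total number of columns is $n=\Theta(m\log m)$. Our inequality is

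$$\alpha^Tx\ge\beta,\qquad\text{where }\ \alpha_v=2T-1+\xi_v\ \text{ and }\ \beta=2T(2T-1). \tag{6}$$

Its pitch is at most $k$, since $k(2T-2)\ge\beta$.

The rows of our set-covering problem are the minimal cover inequalities of (6), so (6) is valid. Each cover omits fewer than $k$ columns, so there are $O(n^{k-1})$ rows.

Call a set $X$ of columns *tight* if $\alpha(X)=\beta$. Tight sets have at most $k$ elements, so there are at most $n^k$ of them. Any union of $T$ pairs is tight.

For a set $W$ of at least $m/2$ of our primes, we use the following notation.

- $V_W$ is the union of the blocks of the primes in $W$.
- $F_W$ is the convex hull of the tight subsets of $V_W$.
- $z_W$ is the average of the tight subsets of $V_W$.

Averaging the unions of $T$ pairs shows that $F_W$ contains the vector $z_W^*$ that equals $2T/|V_W|$ on $V_W$ and zero elsewhere.

**Definition 2.3** *Let $0\le d\le m/2$ and $0<\epsilon\le1/2$. A compact convex set $P\subseteq[0,1]^n$ is **$(d,\epsilon)$-loose** if*

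(a) *$P$ is monotone and contains all 0/1 solutions of (6), and*

(b) *whenever $|W|\ge m-d$, there is $z\in F_W$ with $(1-\epsilon)z\in P$.*

**Lemma 2.4** *There is a constant $C$ such that the following holds for all large $m$. If $P$ is $(d,\epsilon)$-loose, with $d\ge C$ and $\epsilon\ge C/\lceil m/2\rceil!$, then $\Gamma_{t,\ell}(P)$ is $(d-C,\ \epsilon/(Cn^{2k}))$-loose.*

*Proof of Theorem 1.1(ii).* On any cover, the point $\frac12z_W^*$ has sum at least $T(1-k/|V_W|)\ge1$. So the linear relaxation is $(m/2,1/2)$-loose.

We have $\log\lceil m/2\rceil!=\Omega(m\log m)$ and $\log n=O(\log m)$. Hence Lemma 2.4 can be applied $\Omega(m)=\Omega(n/\log n)$ times in succession. Every loose set contains a point that violates (6). ∎

## 3 Proof of Lemma 2.1

In this section $P$ satisfies the cover inequalities of (3), and $Z$ is the set of 0/1 solutions of (3). Every $k$-subset of $S$ belongs to $Z$. Every minimal member of $Z$ is a subset of $S$ with at most $k$ elements. Write $\tau(a)=\min_{y\in Z}a^Ty$.

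The first step combines the bit scaling of [ES03] with the averaging argument of [BZ06, Theorem 5.8].

**Lemma 3.1** *Let $w\ge0$ be integral and supported on $S$, with entries less than $2^L$. Then $w^Tx\ge\tau(w)$ holds on $P^{(q)}$.*

*Proof.* For $0\le i\le L$ and $J\subseteq S$ with $|J|\le k$, let $w^{i,J}$ be $\lfloor w/2^i\rfloor$ with the entries in $J$ replaced by zero. We show by induction on $h=(L-i)+(k-|J|)$ that $a=w^{i,J}$ satisfies $a^Tx\ge\tau(a)$ on $P^{(2kh)}$. The lemma is the case $i=0$, $J=\emptyset$.

If $i=L$ or $|J|=k$, then $\tau(a)=0$ and there is nothing to prove. Otherwise let $a'=w^{i+1,J}$. Since $0\le a-2a'\le\mathbf 1$, we have $\tau(a)\le2\tau(a')+k$. By induction, $P^{(2k(h-1))}$ satisfies $a^Tx\ge2\tau(a')$, and it also satisfies

$$a^Tx-a_jx_j\ \ge\ \tau(w^{i,J\cup\{j\}})\ \ge\ \tau(a)-a_j\qquad\text{whenever }a_j>0. \tag{7}$$

It remains to show that two rounds improve any bound $a^Tx\ge\gamma$, with $\gamma$ an integer and $0\le\gamma<\tau(a)$, to $a^Tx\ge\gamma+1$.

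If $\gamma=0$, the support of $a$ is a cover, so the improved bound already holds. Suppose that $\gamma\ge1$. Combining $a^Tx\ge\gamma$ and (7) with weights $1-1/a_j$ and $1/a_j$ gives

$$a^Tx-x_j\ge\gamma-1+1/a_j.$$

After one round we have $a^Tx-x_j\ge\gamma$ for all $j$ with $a_j>0$. Adding these with weights $a_j$ gives $(\|a\|_1-1)\,a^Tx\ge\|a\|_1\gamma$, and hence $a^Tx>\gamma$. The second round gives $a^Tx\ge\gamma+1$. ∎

Next we use an equation to make $N$ converge. Compare the upper bound for the traveling salesman problem in [CD01].

**Lemma 3.2** *Let $w\ge0$ be supported on $S$, and suppose that $S_0=\{j\in S:w_j=0\}$ has at most $k$ elements. Let $K\subseteq P$ be a compact convex set on which $w^Tx\ge Q$. Then every $x\in N^{2k}(K)$ with $w^Tx=Q$ satisfies (3).*

*Proof.* Define

$$\psi(x)=\max\{0,\ k-|\{j\in S:x_j=1\}|\}+|\{j\in S_0:0<x_j<1\}|.$$

Then $\psi\le2k$. We prove by induction on $r$ that (3) holds for all $x\in N^r(K)$ with $w^Tx=Q$ and $\psi(x)\le r$.

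If $x$ has $k$ ones in $S$, use (4). If $x$ is integral on $S$, use the cover inequalities. In the remaining case $r\ge1$, and the set $J$ of fractional coordinates in $S$ is nonempty.

Let $Y$ be a matrix showing that $x\in N(N^{r-1}(K))$. For each fractional coordinate $i\in\{1,\dots,n\}$, the point $x$ is a proper convex combination of

$$x^i=Y_i/x_i\qquad\text{and}\qquad\bar x^i=(x-Y_i)/(1-x_i).$$

These points lie in $N^{r-1}(K)$, and their $i$th coordinates are 1 and 0. Both must satisfy $w^Ty=Q$ and agree with $x$ wherever $x$ is integral.

If there is $i\in J\cap S_0$, both points have smaller $\psi$ than $x$, and induction applies.

Otherwise $\sigma=\sum_{j\in J}w_jx_j$ is positive. For each fractional $i$ we have $\sum_{j\in J}w_jx^i_j=\sigma$, that is, $\sum_{j\in J}w_jY_{ji}=\sigma x_i$. Since $Y$ is symmetric,

$$x=\sum_{j\in J}\frac{w_jx_j}{\sigma}\,x^j$$

holds in the fractional coordinates, and it holds trivially in the others. Each $x^j$ has more ones in $S$ than $x$ has, so induction applies again. ∎

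*Proof of Lemma 2.1.* Suppose that $\alpha^Tx<1$. Let $\gamma_j=\lceil E\alpha_j\rceil/E$, which is constant on each class. By (4) we have $x(S)<k$. As the class sums are integers, $x$ is nonzero on at most $k-1$ classes. Call these classes *active*.

Dirichlet's theorem gives an integer $1\le Q\le(4k)^{k-1}$ and integers $w_j$, constant on each active class, such that

$$|Q\gamma_j-w_j|\le\frac1{4k}\qquad\text{for all $j$ in active classes.}$$

Put $w_j=Q$ on the rest of $S$ and $w_j=0$ outside $S$. Then $0\le w_j\le Q<2^L$ for all $j$.

Let $y$ be a minimal member of $Z$. If $y$ meets an inactive class, then $w^Ty\ge Q$. Otherwise $w^Ty\ge Q\alpha^Ty-\frac14\ge Q-\frac14$. By integrality $\tau(w)\ge Q$, so Lemma 3.1 shows that $w^Ty\ge Q$ for all $y\in P^{(q)}$.

On the other hand, $w^Tx$ is an integer, and

$$w^Tx\le Q\Big(\alpha^Tx+\frac kE\Big)+\frac14<Q+\frac12.$$

Therefore $w^Tx=Q$.

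Finally, if $j\in S$ and $w_j=0$, then $\alpha_j\le1/(4k)$. Since the pitch is at most $k$, there are fewer than $k$ such indices. Lemma 3.2 with $K=P^{(q)}$ now gives $\alpha^Tx\ge1$, a contradiction. ∎

## 4 Proof of Lemma 2.4

We return to inequality (6). Throughout, $m$ is large and $|W|\ge m/2$. The first observation lets us pass to a point that depends only on $W$ and on the size of the violation.

**Remark 4.1** *Suppose that a convex set contains $F_W$ and a point $(1-\theta)z$, where $z\in F_W$ and $0<\theta<1$. Then it contains $(1-\theta')z_W$ for all $0\le\theta'\le\theta/n^k$.*

*Proof.* Let $h\le n^k$ be the number of tight subsets of $V_W$. The vector $(1-\theta/h)z_W-\frac1h(1-\theta)z$ is a nonnegative combination of these sets with total weight $1-1/h$. So the convex set contains $(1-\theta/h)z_W$, and it also contains $z_W$. ∎

Let $G_W\subseteq F_W$ be the convex hull of the unions of $T$ pairs in $V_W$. Equivalently, $G_W$ consists of the vectors in $[0,1]^{V_W}$ that are constant on each pair and have sum $2T$.

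**Lemma 4.2** *The affine hull of $F_W$ is $\{x\in\mathbb R^{V_W}:\alpha^Tx=\beta\}$, and $\operatorname{relint}G_W\subseteq\operatorname{relint}F_W$.*

*Proof.* Let $F'$ be the convex hull of the tight subsets of $V_W$ of size $2T$. These are the $2T$-sets whose labels sum to zero. We first determine the vectors $a\in\mathbb R^{V_W}$ for which $a^Tx$ is constant on $F'$.

More than $2T$ columns have label 0, and any $2T$ of them form a tight set. So $a$ is constant on these columns. After subtracting a multiple of $\mathbf 1$, we may assume that it vanishes there.

By padding with columns of label 0, we see that $a$ sums to zero on any two or three columns whose labels sum to zero. The case of two columns gives $a_v=f(\xi_v)$ for an odd function $f$. The case of three gives $f(j/p)=jf(1/p)$, by induction along $J_p$. Here we use that each label occurs at least twice. Taking $j=p$, we obtain $a=f(1)\xi$.

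So the affine hull of $F'$ is defined by $\alpha^Tx=\beta$ and $x(V_W)=2T$.

There are tight sets on both sides of the second equation. One consists of $2T-1$ columns with label 1. Another consists of $2T-1$ columns with label $-1$ and two with label 0. This proves the first assertion, and it shows that $\operatorname{relint}F'\subseteq\operatorname{relint}F_W$.

Exchanging the two columns of every pair maps $F'$ to itself. So the average of the vertices of $F'$ lies in $G_W$. Thus the convex subset $G_W$ of $F_W$ meets $\operatorname{relint}F_W$, which gives the second assertion. ∎

The next lemma is where the pitch has to be large compared with $t$.

**Lemma 4.3** *Let $\Pi\in\mathbb Z^{t\times n}$ and $|W|\ge m/2+2^{t+1}T$. By removing at most $2^{t+1}T$ primes from $W$, one can obtain a set $W'$ such that $\Pi F_{W'}$ has an integer point in its relative interior.*

*Proof.* The *type* of a pair is its image under $\Pi$, taken modulo 2. As long as some type is represented by at least one pair but by fewer than $2T$, remove the blocks that contain those pairs. Each of the $2^t$ types is treated at most once. Let $W'$ be the set of remaining primes.

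Since $T=t+1$, we can choose $T$ pairs in $V_{W'}$ whose images affinely span the images of all pairs in $V_{W'}$. Give each a partner of the same type, so that all $2T$ pairs are distinct. Let $x$ equal $\frac12$ on these pairs and zero elsewhere.

Then $x\in G_{W'}$ and $\Pi x$ is integral. Every small change of the values on the chosen pairs that preserves their sum keeps the point in $G_{W'}$. Hence $\Pi x\in\operatorname{relint}\Pi G_{W'}$. Linear maps commute with taking relative interiors of convex sets, so Lemma 4.2 gives $\Pi x\in\operatorname{relint}\Pi F_{W'}$. ∎

**Lemma 4.4** *There is a constant $C_1$ such that the following holds. If $P$ is $(d,\epsilon)$-loose, $\epsilon\ge C_1/\lceil m/2\rceil!$ and $|W|\ge m-d+C_1$, then*

$$\Big(1-\frac{\epsilon}{C_1n^k}\Big)z_W\in L_t(P).$$

*Proof.* Take $\delta$ from Remark 1.7, and put

$$H=\lceil4t/\delta\rceil,\qquad C_1=\max\{2^{t+1}T,\ 8H^t/\delta\}.$$

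Fix $\Pi$. The set $\operatorname{conv}\{x\in P:\Pi x\in\mathbb Z^t\}$ contains $F_W$. By Remark 4.1, it suffices to find a point $(1-\theta)z\in P$ with integral image, where $z\in F_W$ and $\epsilon/C_1\le\theta<1$.

Let $W'$ be given by Lemma 4.3, so that $|W'|\ge m-d$. Put $B=\Pi F_{W'}$ and $\Delta=B-B$. By Remark 1.7 there is an integer point $u=\Pi z_0$, with $z_0\in F_{W'}$, such that $u+\delta\Delta\subseteq B$. Choose a basis $b_1,\dots,b_{t'}$ of the linear span of $\Delta$ among the differences of vertices of $B$. These are integer vectors in $\Delta$, and $t'\le t$.

Let $D\ge\lceil m/2\rceil!$ be the product of the primes in $W'$. By the hypothesis on $\epsilon$, some multiple $\theta_0$ of $1/D$ satisfies

$$\frac{\epsilon\delta}{8H^t}\le\theta_0\le\frac{\epsilon\delta}{4H^t}.$$

The integer combinations of the coefficients $\alpha_v$, $v\in V_{W'}$, include $1/p$ for every $p\in W'$. They therefore include all multiples of $1/D$. So there is $y\in\mathbb Z^{V_{W'}}$ with $\alpha^T(\theta_0z_0-y)=0$.

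By Lemma 4.2, the vector $\theta_0z_0-y$ is parallel to $F_{W'}$. Hence

$$\theta_0u=\Pi y+\sum_i\lambda_ib_i$$

for some reals $\lambda_i$. Apply Dirichlet's theorem to the $\lambda_i$. It gives an integer $1\le h\le H^t$ such that $\theta=h\theta_0$ satisfies

$$\theta u-w\in\mathbb Z^t\qquad\text{for some } w\in\tfrac tH\Delta\subseteq\tfrac\delta4\Delta. \tag{8}$$

Note that $\theta\ge\epsilon/C_1$, and that $\lambda=\theta/\epsilon$ is at most $\delta/4$.

Since $P$ is loose, there is $z_1\in F_{W'}$ with $(1-\epsilon)z_1\in P$. Put

$$w_1=\Pi z_1-u\in\Delta,\qquad w_2=\frac{w-\lambda(1-\epsilon)w_1}{1-\lambda}\in\delta\Delta.$$

By the choice of $u$, there is $z_2\in F_{W'}$ with $\Pi z_2=u+w_2$. The point

$$x=\lambda(1-\epsilon)z_1+(1-\lambda)z_2$$

lies in $P$, and it equals $(1-\theta)z$ for some $z\in F_{W'}\subseteq F_W$. Its image $\Pi x=(1-\theta)u+w$ is integral by (8). ∎

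The corresponding statement for the lifting operator is proved in the Appendix.

**Lemma 4.5** *There is a constant $C_2$ such that the following holds. If $P$ is $(d,\epsilon)$-loose and $|W|\ge m-d+C_2$, then*

$$\Big(1-\frac{\epsilon}{22\,n^{2k}}\Big)z_W\in\Lambda_\ell(P).$$

*Proof of Lemma 2.4.* Let $C=\max\{C_1,C_2,22\}$. Property (a) passes to $\Gamma_{t,\ell}(P)$ by Remark 1.6. Suppose that $|W|\ge m-d+C$. Both $L_t(P)$ and $\Lambda_\ell(P)$ contain $z_W$. By Lemmas 4.4 and 4.5 and convexity, both contain $(1-\epsilon/(Cn^{2k}))z_W$. This is property (b). ∎

## 5 Related results

We first show that lifting cannot be dropped from Theorem 1.1(i), however large $t$ is.

*Proof of Theorem 1.2.* The upper bound follows from Remark 1.5 and Lemma 2.2 with singleton classes. Indeed, a point that is integral on $S$ and satisfies the cover inequalities satisfies (3).

For the lower bound, let $M\ge1$. Take three groups of variables: $x_i$ and $y_j$ for $0\le i,j\le M$, and $z_h$ for $0\le h\le2M$. The covering problem has one row for each group. It also has, for each triple with $i+j<h$, a row that contains all variables except $x_i$, $y_j$ and $z_h$.

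Let $\varphi=\sum ix_i+\sum jy_j-\sum hz_h$, and consider

$$\sum x_i+\sum y_j+\sum z_h+\frac{\varphi}{8M}\ \ge\ 3. \tag{9}$$

All coefficients are at least $3/4$, so the pitch is at most 4. A feasible 0/1 point with fewer than four ones is a triple with $i+j\ge h$. Hence (9) is valid.

Let $\mathcal A_M$ be the affine space in which each group has sum 1, and let $P_M$ be its intersection with the linear relaxation. On $\mathcal A_M$, the triple rows read $x_i+y_j+z_h\le2$, and (9) reads $\varphi\ge0$.

We prove by induction on $r$ that, for some $M$, the set $L_t^r(P_M)$ contains a rational point with $\varphi<0$. For $r=0$, take $M=1$, $x=y=(\frac12,\frac12)$ and $z=(0,0,1)$.

Suppose that $v$ is such a point for $r$ and $M$, and let $K$ be a common denominator of its entries. Let $M'$ be given by Gallai's theorem for $M$ and $K^{3t}$ colors. Every grid $(i_0,j_0)+d\{0,\dots,M\}^2$ in $\{0,\dots,M'\}^2$ defines an embedding of coordinates

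$$x_i\mapsto x_{i_0+di},\qquad y_j\mapsto y_{j_0+dj},\qquad z_h\mapsto z_{i_0+j_0+dh}.$$

This embedding maps $P_M$ into $P_{M'}$ and multiplies $\varphi$ by $d$ on $\mathcal A_M$. Being an integral linear map, it also sends $L_t^r(P_M)$ into $L_t^r(P_{M'})$. Let $v^1,\dots,v^s$ be the images of $v$ under all these embeddings.

Let $F\subseteq P_{M'}$ be the convex hull of the triples with $i+j=h$. If $f(i)+g(j)+e(i+j)$ is constant, then $f(i+1)-f(i)=g(j+1)-g(j)$ for all $i,j<M'$. So $f$, $g$ and $-e$ are affine with a common slope. It follows that $F$ spans the hyperplane $\varphi=0$ of $\mathcal A_{M'}$.

Each pyramid $\operatorname{conv}(F\cup\{v^a\})$ therefore contains all points of $\mathcal A_{M'}$ with $\varphi\le0$ that are close enough to the centroid of $F$. Choose a rational point $v'$ with $\varphi(v')<0$ that lies in all $s$ pyramids.

Now let $\Pi$ be any integer matrix with $t$ rows. Color $(i,j)$ by the residues modulo $K$ of the columns of $\Pi$ that belong to $x_i$, $y_j$ and $z_{i+j}$. Let $v^a$ correspond to a monochromatic grid.

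Within each group, the columns of $\Pi$ on the support of $v^a$ are congruent modulo $K$, and the entries of $v^a$ are multiples of $1/K$ with sum 1. So $\Pi v^a$ is integral. The vertices of $F$ are integer points of $L_t^r(P_{M'})$. Thus $v'$ is a convex combination of points of $L_t^r(P_{M'})$ with integral image. As $\Pi$ was arbitrary, $v'\in L_t^{r+1}(P_{M'})$. ∎

*Proof of Corollary 1.3.* Take an inequality that holds on the integer hull of $P$ but not on the whole cube. Our operators commute with complementing variables, so we may assume that it has the form (3) with $\alpha\ge0$.

For any $k$ coordinates, $P$ has a 0/1 point supported on them. So any $k$ entries of $\alpha$ sum to at least 1. Hence the pitch is at most $k$, and every cover $C$ has $|C|\ge n-k+1$.

By [BFHW18, Lemma 10], an inequality $x(C)\ge1$ that holds at the 0/1 points of $P$ holds on $P^{(n+1-|C|)}$. Thus $P^{(k)}$ satisfies all cover inequalities of (3). The proof of Theorem 1.1(i) now applies to $P^{(k)}$, and (5) bounds the total number of rounds. ∎

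Two questions remain. What is the least $t$ for which the pitch-$k$ inequalities have bounded $\Gamma_t$-rank? Theorem 1.1 shows that it exceeds $k/2-2$ and is at most $k$. And can the factor $\log n$ be removed from Theorem 1.1(ii)?

## Appendix – A distribution that survives the Lasserre operator

We prove Lemma 4.5. Put $s=|V_W|/(2T)$ and $\kappa=\epsilon/(8n^k)$. We mix three distributions.

- $\mu_0$ is concentrated at the origin.
- $\mu_1$ is uniform on the tight subsets of $V_W$.
- $\mu_2$ draws $\rho$ uniformly from $[\frac12,\frac34]$, and then includes each column of $V_W$ independently with probability $\rho$.

Let

$$\mu=\kappa\mu_0+\Big(1-\kappa-\frac\kappa s\Big)\mu_1+\frac\kappa s\mu_2.$$

The mean of $\mu_2$ is $\frac58sz_W^*$. So the mean of $\mu$ is $(1-\theta)z$, where $z\in F_W$ and $\theta=3\kappa/8+\kappa/s\ge\epsilon/(22n^k)$. By Remark 4.1, it suffices to verify (2).

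The bounds $0\le x\le\mathbf 1$ satisfy (2) automatically. Since $P$ is monotone, we may therefore take $g=a^Tx-1$ with $a\ge0$. We may also take $f=\sum_If_I\prod_{v\in I}x_v$ to be multilinear in the variables of $V_W$.

The origin contributes $-\kappa f(0)^2$ to $\mathbb E_\mu[gf^2]$. Every tight set contributes a nonnegative amount, because it lies in $P$.

**Claim.** *There is $c_0=c_0(\ell)>0$ such that, for large $m$,*

$$\mathbb E_{\mu_2}[gf^2]\ \ge\ c_0\,s\sum_If_I^2. \tag{10}$$

To see this, fix $\rho$, and let $\mathbb E_\rho$ and $\|\cdot\|$ denote expectation and $L^2$ norm for the corresponding product distribution. The products of distinct functions $\phi_v=(x_v-\rho)/\sqrt{\rho(1-\rho)}$ form an orthonormal basis.

For each $v$ write $f=f_v'+\phi_vf_v''$, where $f_v'$ and $f_v''$ do not involve $x_v$. Since $f$ has degree at most $\ell$, we have $\sum_v\|f_v''\|^2\le\ell\|f\|^2$. So $\|f_v''\|\le\|f\|/4$ for all but at most $16\ell$ exceptional columns.

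When $x_v=1$ we have $0<\phi_v\le1$. So for each nonexceptional $v$,

$$\mathbb E_\rho[x_vf^2]\ \ge\ \rho\,\big(\|f_v'\|-\|f_v''\|\big)^2\ \ge\ \|f\|^2/8.$$

The set $V_W$ contains $\lfloor s\rfloor$ disjoint tight sets $X$, each with $a(X)\ge1$. All but $16\ell$ of them avoid the exceptional columns. For large $m$ it follows that

$$\mathbb E_\rho[gf^2]\ \ge\ \Big(\frac{s-1-16\ell}{8}-1\Big)\|f\|^2\ \ge\ \frac s{16}\|f\|^2.$$

Let $h_I(\rho)$ be the mixed partial derivative of $f$ in the variables of $I$, evaluated at $\rho\mathbf 1$. Taylor expansion at that point gives

$$\|f\|^2=\sum_I\big(\rho(1-\rho)\big)^{|I|}h_I(\rho)^2\ \ge\ \Big(\frac3{16}\Big)^{\ell}\sum_Ih_I(\rho)^2.$$

Each $h_I$ is a univariate polynomial of degree at most $\ell$ with $h_I(0)=f_I$. All norms on the space of such polynomials are equivalent. So the mean of $h_I^2$ over $[\frac12,\frac34]$ is at least $c_1f_I^2$, for some $c_1=c_1(\ell)>0$. Averaging over $\rho$ proves (10).

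Now let $R=\lceil2^{k+2}/c_0\rceil$ and $C_2=kR$. We choose disjoint tight sets $X_1,\dots,X_R\subseteq V_W$ with $g(X_i)\ge\epsilon$, one at a time.

Given the earlier sets, remove from $W$ the primes whose blocks they meet. The remaining set $W'$ has at least $m-d$ elements. So some $z\in F_{W'}$ satisfies $(1-\epsilon)a^Tz\ge1$. Hence some tight set $X\subseteq V_{W'}$ has $a(X)\ge1+\epsilon$, and we choose it next.

Suppose first that $|f(X_i)|\ge|f(0)|/2$ for some $i$. The contribution of $\mu_1$ is then at least

$$\frac12\cdot\frac1{n^k}\cdot\epsilon\cdot\frac{f(0)^2}{4}=\kappa f(0)^2,$$

and that of $\mu_2$ is nonnegative by (10). So (2) holds.

Otherwise $|f(X_i)-f(0)|\ge|f(0)|/2$ for every $i$. This difference is the sum of the fewer than $2^k$ coefficients $f_I$ with $\emptyset\ne I\subseteq X_i$. The sets $X_i$ are disjoint, so the Cauchy-Schwarz inequality gives

$$\sum_If_I^2\ \ge\ \frac{R\,f(0)^2}{2^{k+2}}\ \ge\ \frac{f(0)^2}{c_0}.$$

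By (10), the contribution of $\mu_2$ is at least $\kappa f(0)^2$, and (2) holds again. ∎
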